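\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathsf{E}}
\def\EIF{\mathsf{EIF}}
\def\NDE{\mathsf{NDE}}
\def\NIE{\mathsf{NIE}}
\def\PM{\mathsf{PairMed}}
\def\Inv{\mathsf{Inv}}
\def\TV{\mathrm{TV}}
\def\one{\mathbf{1}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{PairMed: Semiparametric Causal Mediation Analysis with Unknown Indices under Sharp Smoothness and Dimension Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal mediation analysis splits a treatment effect into Natural Direct and Indirect Effects, whose estimation involves three nuisance functions. Suppose that each is a H\"older function of $k$ unknown linear indices of $p$ covariates. Xu, Liu and Liu (2022) obtained efficient estimators for fixed $p$ when every two of the smoothness exponents satisfy $\alpha\alpha'>k^2/4$. We prove that the necessary and sufficient condition is $\alpha+\alpha'>k/2$. We then let $p\asymp n^\kappa$ and find a phase transition: with a common exponent $\alpha$, efficient estimation is possible if and only if $\kappa<\min\{1/2,\,1-k/(4\alpha)\}$. A single estimator, $\PM$, attains both thresholds. It does not use the exponents, does not estimate the indices, and places no condition on the law of the bounded covariates.
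\end{abstract}

\section{Introduction}

Flexible regression methods are widely used in causal inference because they adapt to low-dimensional structure that the analyst cannot specify. \citet{xu} made this precise for the Natural Direct and Indirect Effects (NDE/NIE). In their model, the propensity score $a$, the mediator law $f$ and the outcome regression $\mu$ each have the form $h(\Gamma x)$. Here $\Gamma$ is an unknown $k\times p$ matrix and $h$ is H\"older smooth, with exponent $\alpha_a$, $\alpha_f$ or $\alpha_\mu$. Their main result (Theorem 6) states that the neural network estimator $\mathsf{DeepMed}$ is efficient if
\begin{equation}\label{old}
\frac{\alpha_g}{2\alpha_g+k}+\frac{\alpha_{g'}}{2\alpha_{g'}+k}>\frac12,\quad\text{equivalently}\quad\alpha_g\alpha_{g'}>\frac{k^2}{4},\qquad\text{for all } g\ne g'\in\{a,f,\mu\}.
\end{equation}
They expected this condition not to be tight. Their theorem and the subsequent literature leave two questions.

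(1) \emph{How much smoothness is needed when the indices are unknown?} For the total effect with $k$ given covariates, higher-order influence functions are efficient once the two relevant exponents sum to more than $k/2$, and root-$n$ estimation is impossible below that value \citep{robins08,robins09,liu17}. These estimators need a basis fixed in advance, so in the index model their condition involves $p$ in place of $k$. \citet{liu17} describe a data-driven choice of basis as an open problem. Methods for black-box learners do adapt to unknown indices. \citet{gu26a} and \citet{gu26b} improve on the product rate, and the latter reduces the remainder to a product of approximation errors plus a squared stochastic error. With a common exponent $\alpha$ and a learner of effective size $W$, this is $W^{-2\alpha/k}+W/n$, which still requires $\alpha>k/2$. Learned correction spaces \citep{cs26,wang26} come with conditions on the space or on the path that produced it.

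(2) \emph{How many covariates can be allowed?} Index models are meant for large $p$, but \eqref{old} treats $p$ as a constant. We know of no sharp result on how the number of covariates trades off against the smoothness of the links.

We address both questions with a new estimator, $\PM$.
\begin{itemize}
\item For fixed $p$, the NDE and NIE can be estimated efficiently if and only if $\alpha_g+\alpha_{g'}>k/2$ for all $g\ne g'$. The nuisance functions may have different indices.
\item For $p\asymp n^\kappa$ and a common exponent $\alpha$, they can be estimated efficiently if and only if $\kappa<\min\{1/2,\,1-k/(4\alpha)\}$. Strictly beyond either threshold, no estimator is even root-$n$ consistent.
\item The upper bound covers all exponents and all $\kappa<1$, and extends to continuous and multi-dimensional mediators. When $\kappa>0$ and the two smallest exponents differ, our bounds do not always meet (Section \ref{sec:disc}).
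\end{itemize}

$\PM$ computes an estimate for every \emph{pair} of candidate indices, accurate whenever either member is correct, and reports the min--max of the resulting table. Pairwise constructions were developed for linear functionals over unions of convex sets by \citet{cailow} and \citet{jn}, and we take the aggregation idea from them. Undersmoothing on separate folds follows \citet{nr}; see also \citet{mcclean}. Evaluating a series at independent estimates is a known way to avoid nonlinearity bias \citep{kl}. The new step in the upper bound is an exponential inequality for the resulting estimators that holds for every covariate law. The lower bound for fixed $p$ follows the method of \citet{robins09}. For growing $p$ we embed the detection of a rank-one matrix or tensor \citep{mrz} in the index model.

\section{Definition, identification, and estimation of the effects}

\subsection{The natural effects}

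We observe $n$ independent copies of $O=(X,D,M,Y)$, with covariates $X\in[0,1]^p$, binary treatment $D$, binary mediator $M$ and real outcome $Y$. For simplicity $n$ is even. In terms of the potential outcomes $M(d)$ and $Y(d,m)$, let $\phi(d,d')=\E[Y(d,M(d'))]$. The effects of interest are
\[
\tau_{\NDE}(d)=\phi(1,d)-\phi(0,d),\qquad\tau_{\NIE}(d)=\phi(d,1)-\phi(d,0),\qquad\tau_{tot}=\phi(1,1)-\phi(0,0).
\]

\subsection{Multiply-robust scores for NDE/NIE}

Let $\mathcal G$ be the list of the ten functions
\[
a_d(x)=\Pr(D=d\mid x),\qquad f_{dm}(x)=\Pr(M=m\mid x,d),\qquad\mu_{dm}(x)=\E[Y\mid x,d,m].
\]
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_X)$, and $|\cdot|_q$ for the $\ell_q$ norm of a vector. The constants $c_0\in(0,1/4]$ and $R\ge1$ below are known.
\begin{itemize}
\item[i.] \textbf{Consistency}: $M=M(D)$ and $Y=Y(D,M)$.
\item[ii.] \textbf{Ignorability}: $Y(d,m)\perp D\mid X$, $Y(d,m)\perp M\mid X,D$, $M(d)\perp D\mid X$ and $Y(d,m)\perp M(d')\mid X$.
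\item[iii.] \textbf{Positivity}: $a_d\ge c_0$ and $f_{dm}\ge c_0$ for all $d,m$.
\item[iv.] \textbf{Tails}: $|\mu_{dm}|\le R$, and $\xi=Y-\mu_{DM}(X)$ satisfies $\E[e^{y\xi}\mid X,D,M]\le e^{R^2y^2/2}$ for all real $y$.
\end{itemize}
Fix $(d,d')$ and put
\[
\omega_m=\frac{f_{d'm}}{a_df_{dm}},\qquad b=\frac1{a_{d'}},\qquad\mu_m=\mu_{dm},\qquad\eta=\sum_m\mu_{dm}f_{d'm}.
\]
Then $\phi(d,d')=\E[\eta(X)]$. Its efficient influence function in the nonparametric model is $\psi_{d,d'}-\phi(d,d')$ \citep{tts}, where
\begin{equation}\label{score}
\psi_{d,d'}(O)=\one\{D=d\}\,\omega_M(X)\{Y-\mu_M(X)\}+\one\{D=d'\}\,b(X)\{\mu_M(X)-\eta(X)\}+\eta(X).
\end{equation}
For an effect $\tau$, let $\EIF_\tau$ be the corresponding difference of influence functions. We call $\hat\tau$ \emph{efficient over} a model $\mathcal P_n$ if, uniformly over $P\in\mathcal P_n$,
\begin{equation}\label{eff}
\hat\tau-\tau=\frac1n\sum_{i=1}^n\EIF_\tau(O_i)+o_P(n^{-1/2}).
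\end{equation}
As in \citet{xu}, the benchmark is thus the nonparametric efficiency bound. We use the usual second-order bias identity in the following form, checked in Appendix \ref{app:bias}.

\begin{proposition}\label{prop:bias}
Let $\tilde\psi$ be \eqref{score} with $(\omega_m,b,\mu_m,\eta)$ replaced by arbitrary bounded functions $(\omega_m+\Delta\omega_m,\ b+\Delta b,\ \mu_m+\Delta\mu_m,\ \eta+\Delta\eta)$. Then
\[
\E[\tilde\psi]-\phi(d,d')=-\sum_m\langle a_df_{dm}\Delta\omega_m,\Delta\mu_m\rangle+\sum_m\langle a_{d'}f_{d'm}\Delta b,\Delta\mu_m\rangle-\langle a_{d'}\Delta b,\Delta\eta\rangle .
\]
\end{proposition}

Condition \eqref{old} results from bounding such inner products by Cauchy--Schwarz. We will instead make the stochastic parts of the two factors nearly orthogonal.

\section{Estimation and inference of NDE/NIE using PairMed}

\subsection{Details on PairMed}

Let $\mathcal A_p$ be the set of affine maps $\Gamma:\mathbb R^p\to\mathbb R^k$ with all coefficients in $[-1,1]$. Whenever $\Gamma x\notin[0,1]^k$, we replace it by the nearest point of that cube. Throughout, $k$ is fixed, $p\ge k$, and $p\asymp n^\kappa$ for some $\kappa\in[0,1)$. Set
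\[
\lambda=\frac pn\,e^{\sqrt{\log n}},\qquad\delta=e^{-\log^2n},\qquad T=\lceil\log^2n\rceil,\qquad n_0=\Big\lfloor\frac{n}{10T+12}\Big\rfloor,
\]
and take $n$ large enough that $\lambda<1$ and $n_0\ge1$.

\paragraph{Candidates.} Let $\mathcal N\subset\mathcal A_p$ consist of the maps with coefficients in $\delta\mathbb Z$. A \emph{candidate} $\gamma=(\Gamma_g)_{g\in\mathcal G}\in\mathcal N^{10}$ proposes an index for each nuisance function. There are at most $\exp(Cp\log^2n)$ candidates.

\paragraph{Features.} Define the integer $L$ by $2^{kL}\le1/\lambda<2^{k(L+1)}$. For $0\le l\le L$, partition $[0,1]^k$ into dyadic cubes $Q$ of side $2^{-l}$ with lower corners $u_Q$. Let $z_0(u)$ be the vector with entries
\[
c_L\one\{u\in Q\}\,\{2^l(u-u_Q)\}^\nu,\qquad c_L=\Big\{(L+1)\tbinom{2k}{k}\Big\}^{-1/2},
\]
over all $l$, $Q$ and multi-indices $|\nu|_1\le k$. For a pair of candidates $(\gamma,\gamma')$, the features used for $g$ are
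\[
z(x)=2^{-1/2}\big(z_0(\Gamma_gx),\,z_0(\Gamma'_gx)\big).
\]
A point lies in one cube of each level. Hence
\begin{equation}\label{feat}
|z(x)|_2\le1,\qquad|z(x)|_1\le C\sqrt{\log n},\qquad\dim z\le C/\lambda .
\end{equation}

\paragraph{Fits.} Each $g\in\mathcal G$ is a regression $\E[Z\mid X,S=1]$. For $a_d$, $f_{dm}$ and $\mu_{dm}$, the pair $(S,Z)$ is $(1,\one\{D=d\})$, $(\one\{D=d\},\one\{M=m\})$ and $(\one\{D=d,M=m\},Y)$, respectively. On a block of $n_0$ observations, compute
\begin{equation}\label{ridge}
\hat\beta=\arg\min_\beta\ \frac1{n_0}\sum_iS_i\{Z_i-\beta^\top z(X_i)\}^2+\lambda|\beta|_2^2 .
\end{equation}
A \emph{fit} $\hat g$ is $\hat\beta^\top z$ clipped to an interval $I_g$. We take $I_g=[c_0/2,1-c_0/2]$ for probabilities and $I_g=[-2R,2R]$ for $\mu_{dm}$. To estimate the reciprocal of a probability $g$, we take fits $\hat g_1,\dots,\hat g_T$ from distinct blocks and form
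\[
\Inv(g)=1+\sum_{r=1}^T\prod_{j=1}^r(1-\hat g_j).
\]
The functions in \eqref{score} are estimated by
\begin{equation}\label{plug}
\hat\omega_m=\hat f_{d'm}\Inv(a_d)\Inv(f_{dm}),\qquad\hat b=\Inv(a_{d'}),\qquad\hat\mu_m=\hat\mu_{dm},\qquad\hat\eta=\sum_m\hat\mu_m\check f_{d'm},
\end{equation}
where $\check f_{d'm}$ is a second fit of $f_{d'm}$. This uses $5T+6$ fits, each computed on its own block.

\begin{algorithm}[ht]
\caption{$\PM$ with two-fold cross-fitting}\label{alg}
\begin{algorithmic}[1]
\STATE Split the sample into halves, and form $5T+6$ disjoint blocks of size $n_0$ in each.
\FOR{each pair of candidates $(\gamma,\gamma')$ and each $(d,d')$}
\STATE Compute \eqref{plug} on each half and evaluate \eqref{score} on the other, giving $\hat\psi^{\gamma,\gamma'}_{d,d'}(O_i)$ for $i\le n$.
\ENDFOR
\STATE Set $\hat\phi(d,d')=\min_\gamma\max_{\gamma'}n^{-1}\sum_i\hat\psi^{\gamma,\gamma'}_{d,d'}(O_i)$.
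\STATE Estimate each effect $\tau$ by the corresponding difference $\hat\tau$ of the $\hat\phi(d,d')$.
\STATE Let $n\hat\sigma_\tau^2$ be the $\min_\gamma\max_{\gamma'}$ of the empirical variance of the corresponding difference of scores.
\end{algorithmic}
\end{algorithm}

\subsection{Statistical properties of PairMed: Unknown indices and growing dimension}

Let $\mathcal H_k(\alpha;C_0)$ be the H\"older ball on $[0,1]^k$: the derivatives up to order $r=\lceil\alpha\rceil-1$ are bounded by $C_0$, and those of order $r$ are $(\alpha-r)$-H\"older with constant $C_0$. Fix $C_0\ge1$ and put
\[
\mathcal H_k^\dagger(\alpha)=\{x\mapsto h(\Gamma x):h\in\mathcal H_k(\alpha;C_0),\ \Gamma\in\mathcal A_p\}.
\]
\begin{itemize}
\item[v.] \textbf{Index structure}: $a_1\in\mathcal H_k^\dagger(\alpha_a)$, $f_{d1}\in\mathcal H_k^\dagger(\alpha_f)$ and $\mu_{dm}\in\mathcal H_k^\dagger(\alpha_\mu)$ for all $d,m$, with positive exponents.
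\end{itemize}
Let $\mathcal P_n$ be the set of laws of $O$ satisfying Assumptions i--v. The law of $X$ on $[0,1]^p$ is arbitrary, and each function has its own $h$ and $\Gamma$. Every affine map of $[0,1]^p$ into $[0,1]^k$ belongs to $\mathcal A_p$, so for suitable constants $\mathcal P_n$ contains the model of \citet{xu}. Write $\alpha_{(1)}\le\alpha_{(2)}$ for the two smallest of the three exponents, and
\[
\bar\alpha=\min(\alpha,k/2),\qquad\varepsilon_g=\lambda^{\bar\alpha_g/k},\qquad r_n=\sqrt{(\lambda^{-1}+p)/n},\qquad t=p\log^3n .
\]

Let $\gamma^*$ be a candidate obtained by rounding the true indices to $\mathcal N$. Call a pair $(\gamma,\gamma')$ \emph{good} if one of its members is $\gamma^*$. Constants $c,C$ depend only on the fixed model parameters, and $\lesssim$ hides such a constant times a fixed power of $\log n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-n^Ce^{-t}$, uniformly over $\mathcal P_n$ and over good pairs, for large $n$. By the bound on the number of candidates, such events hold simultaneously for all good pairs with probability tending to one.

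\begin{lemma}\label{lem:fit}
For a good pair, each fit can be written as $\hat g=g+B+N$, where $B$ and $N$ depend on the data only through the block of that fit, and:
\begin{itemize}
\item[(a)] $g+N$ takes values in $I_g$, and $\|N\|\lesssim r_n$;
\item[(b)] $\|B\|\lesssim\varepsilon_g$ w.o.p.;
\item[(c)] for each fixed $u\in L_2(P_X)$, $|\langle u,N\rangle|\lesssim\|u\|\sqrt{p/n}$ w.o.p.
\end{itemize}
\end{lemma}

The norm of $N$ may tend to zero very slowly. What matters is that, by (c), $N$ is small in any direction chosen independently of it. This property passes to the products in \eqref{plug}, and together with Proposition \ref{prop:bias} it gives the main result. The proofs are in Appendices \ref{app:fit} and \ref{app:main}.

\begin{theorem}\label{thm:upper}
Let $\tau$ be $\tau_{tot}$, $\tau_{\NDE}(d)$ or $\tau_{\NIE}(d)$. Uniformly over $\mathcal P_n$, the output of Algorithm \ref{alg} satisfies
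\[
\hat\tau-\tau=\frac1n\sum_{i=1}^n\EIF_\tau(O_i)+o_P(n^{-1/2})+O_P\Big(n^{o(1)}(p/n)^{(\bar\alpha_{(1)}+\bar\alpha_{(2)})/k}\Big)
\]
and $n\hat\sigma_\tau^2=\E[\EIF_\tau^2]+o_P(1)$. In particular, $\PM$ is efficient over $\mathcal P_n$ if
\begin{equation}\label{rate}
(1-\kappa)\,(\bar\alpha_{(1)}+\bar\alpha_{(2)})>k/2 .
\end{equation}
In that case $(\hat\tau-\tau)/\hat\sigma_\tau$ converges in law to a standard normal variable along every sequence of laws in $\mathcal P_n$ with $\E[\EIF_\tau^2]$ bounded away from zero.
\end{theorem}

\begin{remark}[Continuous or multi-dimensional mediators]\label{rem:med}
Let $M$ take values in a unit cube, with conditional density $f_d(x,m)\in[c_0,1/c_0]$ relative to a known probability measure $\pi$. Suppose that $f_d$ and $\mu_d(x,m)=\E[Y\mid x,d,m]$ satisfy Assumption v as functions of $(x,m)$, and let $p$ count the coordinates of both. Theorem \ref{thm:upper} then holds for the version of the algorithm given in Appendix \ref{app:med}.
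\end{remark}

\begin{remark}[Other representations]
The proof uses $\mathcal A_p$ only through its net. It applies to any known class of maps into $[0,1]^k$ whose sup-norm $\epsilon$-entropy is at most $Cp\log(n/\epsilon)$, with $\mathcal N$ a $\delta$-net and $p$ read as a complexity parameter. For example, the indices may depend on an unknown set of $p$ out of polynomially many covariates.
\end{remark}

\section{Lower bounds and sharp thresholds}

\begin{theorem}\label{thm:lower}
Let $\tau$ be any one of $\tau_{\NDE}(0),\tau_{\NDE}(1),\tau_{\NIE}(0),\tau_{\NIE}(1)$. No estimator of $\tau$ is efficient over $\mathcal P_n$ if any of the following holds:
\[
\text{\rm(A)}\ \ \alpha_{(1)}+\alpha_{(2)}\le k/2,\qquad\text{\rm(B)}\ \ (1-\kappa)\,\alpha_{(2)}\le k/4,\qquad\text{\rm(C)}\ \ \kappa\ge1/2 .
\]
If one of these inequalities holds strictly, then there are $c,\zeta>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P_n}P\big(|\hat\tau-\tau|\ge cn^{-1/2+\zeta}\big)\ge\tfrac12 .
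\]
Both statements remain true if the estimator is given the law of $X$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. For $\kappa=0$, condition \eqref{rate} is the negation of (A), because the exponents are positive. For $\bar\alpha_{(1)}=\bar\alpha_{(2)}$, it fails exactly when (B) or (C) holds. This gives the thresholds.

\begin{corollary}\label{cor}
Let $\tau$ be as in Theorem \ref{thm:lower}.
\begin{itemize}
\item[(a)] For fixed $p$, an efficient estimator over $\mathcal P_n$ exists if and only if
\[
\min\{\alpha_a+\alpha_f,\ \alpha_f+\alpha_\mu,\ \alpha_a+\alpha_\mu\}>k/2 .
\]
\item[(b)] If $\alpha_{(1)}=\alpha_{(2)}=\alpha$ and $p\asymp n^\kappa$, an efficient estimator over $\mathcal P_n$ exists if and only if
\[
\kappa<\min\Big\{\frac12,\ 1-\frac k{4\alpha}\Big\}.
\]
\end{itemize}
In both cases $\PM$ is efficient whenever any estimator is.
\end{corollary}

\begin{remark}
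Condition \eqref{old} asks the geometric mean of two exponents to exceed $k/2$. Part (a) asks their arithmetic mean to exceed $k/4$. By part (b), the smoothness needed rises from $k/4$ to $k/2$ as $p$ grows from a constant to $\sqrt n$. For example, take $k=1$ and $\alpha=0.4$. Condition \eqref{old} fails, yet efficient inference is possible exactly when $\kappa<3/8$.
\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

We have found the exact smoothness condition for efficient mediation analysis in the index model of \citet{xu}. When the two roughest nuisance functions are equally smooth, we have also found the exact polynomial rate at which the number of covariates may grow.

Two limitations remain. First, when $0<\kappa<1/2$ and $\bar\alpha_{(1)}<\bar\alpha_{(2)}$, there are parameters for which neither \eqref{rate} nor any of (A)--(C) holds, and we do not settle them. Second, our results concern what is statistically possible. The table in Algorithm \ref{alg} has $\exp\{O(p\log^2n)\}$ entries, the tuning is asymptotic, and we report no experiments. Whether trained neural networks can attain the same thresholds remains open.

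\appendix
\section*{Appendix}

\section{The bias of the multiply-robust score}\label{app:bias}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
We have $a_df_{dm}\omega_m=f_{d'm}$, $a_{d'}b=1$ and $\sum_mf_{d'm}\mu_m=\eta$. Taking the three terms of \eqref{score} in turn,
\[
\E[\tilde\psi\mid X]=-\sum_m(f_{d'm}+a_df_{dm}\Delta\omega_m)\Delta\mu_m+(1+a_{d'}\Delta b)\Big(\sum_mf_{d'm}\Delta\mu_m-\Delta\eta\Big)+\eta+\Delta\eta .
\]
The first-order terms cancel. Integrating over $X$ gives the claim.
\end{proof}

\section{H\"older index functions and their ridge fits}\label{app:fit}

\begin{lemma}\label{lem:approx}
For a good pair and $g\in\mathcal G$, there is $\beta^*$ with $\|g-\beta^{*\top}z\|_\infty+\sqrt\lambda\,|\beta^*|_2\le C\varepsilon_g\log n$.
\end{lemma}

\begin{proof}
Write $g(x)=h(\Gamma x)$ and $s=\bar\alpha_g\le k/2$, so that $h\in\mathcal H_k(s;C)$. This includes $a_0=1-a_1$ and $f_{d0}=1-f_{d1}$. On each cube $Q$ of level $l$, let $h_l$ be the Taylor polynomial of $h$ at $u_Q$ of degree $\lceil s\rceil-1$, and put $h_{-1}=0$. Then $\|h-h_l\|_\infty\le C2^{-ls}$.

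On a cube of level $l$, the difference $h_l-h_{l-1}$ is a polynomial of degree at most $k$ bounded by $C2^{-ls}$. By equivalence of norms on the polynomials of that degree, its coefficients in the basis $\{2^l(u-u_Q)\}^\nu$ are at most $C2^{-ls}$. Summing over levels gives $h_L=\beta_0^\top z_0$ with
\[
|\beta_0|_2^2\le Cc_L^{-2}\sum_{l=0}^L2^{l(k-2s)}\le C(L+1)^2\lambda^{2s/k-1}.
\]
Let $\beta^*$ equal $\sqrt2\beta_0$ on the half of $z$ that uses the rounded index $\Gamma_g^*$, and zero on the other half. Since $|\Gamma x-\Gamma_g^*x|_\infty\le(p+1)\delta$,
\[
|g(x)-h_L(\Gamma_g^*x)|\le C\{(p+1)\delta\}^{\min(s,1)}+C2^{-Ls}\le C\varepsilon_g .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Write $z_i=z(X_i)$, $\hat A=n_0^{-1}\sum_iS_iz_iz_i^\top+\lambda I$ and $A=\E\hat A$.

\emph{Step 1: the Gram matrix.} We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp}. If independent positive semidefinite $q\times q$ matrices have norms at most $\rho$ and expectations summing to $I$, then their sum is $\succeq I/2$ with probability at least $1-qe^{-1/(8\rho)}$. Apply this to $n_0^{-1}A^{-1/2}(S_iz_iz_i^\top+\lambda I)A^{-1/2}$, for which $\rho\le2/(n_0\lambda)$ by \eqref{feat}. The ratio $n_0\lambda/t$ grows faster than any power of $\log n$, so $\hat A\succeq A/2$ w.o.p. Since $\Pr(S=1\mid X)\ge c_0^2$, on this event
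\begin{equation}\label{gram}
\|\beta^\top z\|^2\le2c_0^{-2}\beta^\top\hat A\beta\qquad\text{for all }\beta .
\end{equation}
In Steps 2 and 3 we condition on values of $(X_i,S_i)_i$ for which \eqref{gram} holds. Write $\hat\beta=\bar\beta+\beta_N$, where
\[
\bar\beta=\hat A^{-1}\frac1{n_0}\sum_iS_iz_ig(X_i),\qquad\beta_N=\hat A^{-1}\frac1{n_0}\sum_iS_iz_i\{Z_i-g(X_i)\}.
\]

\emph{Step 2: the bias.} The vector $\bar\beta$ minimizes the nonnegative quadratic
\[
\mathcal L(\beta)=n_0^{-1}\sum_iS_i\{g(X_i)-\beta^\top z_i\}^2+\lambda|\beta|_2^2 .
\]
By Lemma \ref{lem:approx},
\[
(\beta^*-\bar\beta)^\top\hat A(\beta^*-\bar\beta)=\mathcal L(\beta^*)-\mathcal L(\bar\beta)\le\mathcal L(\beta^*)\lesssim\varepsilon_g^2 .
\]
With \eqref{gram} and Lemma \ref{lem:approx} again, this gives $\|\bar\beta^\top z-g\|\lesssim\varepsilon_g$.

\emph{Step 3: the noise.} Put $N^0=\beta_N^\top z$. By Assumption iv and Hoeffding's lemma, for every vector $v$ the variable $v^\top\beta_N$ is centered and sub-Gaussian with variance proxy
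\begin{equation}\label{proxy}
R^2n_0^{-1}v^\top\hat A^{-1}(\hat A-\lambda I)\hat A^{-1}v\le R^2n_0^{-1}v^\top\hat A^{-1}v .
\end{equation}
Taking $v$ to be each coordinate vector gives $|\beta_N|_\infty\le R\sqrt{2t/(n_0\lambda)}$ w.o.p. By \eqref{feat}, $\|N^0\|_\infty\le c_0/2$ w.o.p.

Next take $v=\E[u(X)z(X)]$, so that $v^\top\beta_N=\langle u,N^0\rangle$. By \eqref{gram},
\[
v^\top\hat A^{-1}v=\sup_{\beta\ne0}\frac{\langle u,\beta^\top z\rangle^2}{\beta^\top\hat A\beta}\le2c_0^{-2}\|u\|^2 .
\]
Hence, for every $y>0$,
\begin{equation}\label{iso}
|\langle u,N^0\rangle|\le C\|u\|\sqrt{y/n_0}\qquad\text{with probability at least }1-2e^{-y}.
\end{equation}
The $L_2(P_X)$ unit sphere of the span of the features has a $1/2$-net with at most $5^{\dim z}$ points, and $\|N^0\|$ is at most twice the maximum of $\langle u,N^0\rangle$ over this net. Using \eqref{iso} with $y=t+\dim z\cdot\log5$ gives $\|N^0\|\lesssim r_n$ w.o.p.

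\emph{Step 4: clipping.} Let $\mathcal E$ be the event that \eqref{gram} and both norm bounds on $N^0$ hold. Define $N=N^0\one_{\mathcal E}$ and $B=\hat g-g-N$. Then (a) holds by construction, and (c) follows from \eqref{iso} with $y=t$. On $\mathcal E$, the fit $\hat g$ is the clipped value of $\bar\beta^\top z+N$. Clipping is a contraction that fixes $g+N$, so $|B|\le|\bar\beta^\top z-g|$ pointwise. Step 2 now gives (b).
\end{proof}

\section{Products of fits and the efficiency of PairMed}\label{app:main}

Call $F(\hat g_1,\dots,\hat g_r)$ a \emph{composite} if $r\le CT$, the fits come from distinct blocks, and $F$ is affine in each argument and bounded by $C$ on $\prod_jI_{g_j}$. Its error is $e_F=F(\hat g_1,\dots,\hat g_r)-F(g_1,\dots,g_r)$. Put $\varepsilon_F=\max_j\varepsilon_{g_j}$.

\begin{lemma}\label{lem:comp}
Fix a good pair, two composites $F,F'$ with no block in common, and a nonrandom function $w$ with $|w|\le C$. Then, w.o.p.,
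\[
\|e_F\|\lesssim\varepsilon_F+r_n,\qquad|\langle we_F,e_{F'}\rangle|\lesssim\varepsilon_F\varepsilon_{F'}+(\varepsilon_F+\varepsilon_{F'}+r_n)\sqrt{p/n}.
\]
\end{lemma}

\begin{proof}
Since $F$ is bounded and affine in each argument, its partial derivatives are bounded by a constant on $\prod_jI_{g_j}$. Write $\hat g_j=g_j+B_j+N_j$ as in Lemma \ref{lem:fit}, and define
\begin{align*}
B_F&=F(\hat g_1,\dots,\hat g_r)-F(g_1+N_1,\dots,g_r+N_r),\\
W_j&=\partial_jF(g_1+N_1,\dots,g_{j-1}+N_{j-1},g_j,\dots,g_r).
\end{align*}
By Lemma \ref{lem:fit}(a), all arguments lie in $\prod_jI_{g_j}$. Thus $|W_j|\le C$ and $|B_F|\le C\sum_j|B_j|$, and so $\|B_F\|\lesssim\varepsilon_F$ w.o.p. Telescoping gives the exact identity
\[
e_F=B_F+\sum_jW_jN_j ,
\]
which proves the first claim. Using primes for the corresponding objects of $F'$,
\[
\langle we_F,e_{F'}\rangle=\langle wB_F,B_{F'}\rangle+\sum_j\langle wB_FW_j',N_j'\rangle+\sum_j\langle wW_je_{F'},N_j\rangle .
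\]
The first term is bounded by Cauchy--Schwarz. The function $wB_FW'_j$ does not depend on the block of $N'_j$, and $wW_je_{F'}$ does not depend on the block of $N_j$. We may therefore apply Lemma \ref{lem:fit}(c) to each summand, conditionally on all other blocks. The two sums are $\lesssim(\|B_F\|+\|e_{F'}\|)\sqrt{p/n}$ w.o.p., which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\varepsilon=\max_g\varepsilon_g$ and
\[
\mathrm{Rem}_n=\lambda^{(\bar\alpha_{(1)}+\bar\alpha_{(2)})/k}+n^{-1/2}e^{-\sqrt{\log n}/2}.
\]
The first term is the largest of $\varepsilon_a\varepsilon_f$, $\varepsilon_f\varepsilon_\mu$ and $\varepsilon_a\varepsilon_\mu$. The second equals $\sqrt{p/\lambda}/n$. Since $\sqrt{p/n}\le\sqrt\lambda\le\min_g\varepsilon_g$, we have
\begin{equation}\label{rem}
(\varepsilon+r_n)\sqrt{p/n}+p/n\le C\,\mathrm{Rem}_n .
\end{equation}
In Steps 1 and 2, fix a good pair, $(d,d')$ and a training half. Let $\hat\psi$ be the estimated score, $P$ expectation over a new observation, and $\mathbb P$ the average over the other half.

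\emph{Step 1: the conditional bias.} All four estimates in \eqref{plug} are composites, because $0\le\Inv(g)\le2/c_0$ whenever the fits lie in $I_g$. At the true function, the series $\Inv(g)$ equals $\{1-(1-g)^{T+1}\}/g=1/g+O(1/n)$. Thus $\Delta\omega_m$, $\Delta b$, $\Delta\mu_m$ and $\Delta\eta$ equal the errors of the composites, up to $O(1/n)$ in supremum norm.

The inner products in Proposition \ref{prop:bias} pair $\hat\omega_m$ with $\hat\mu_m$, $\hat b$ with $\hat\mu_m$, and $\hat b$ with $\hat\eta$. In each case the two composites have no block in common. Lemma \ref{lem:comp} and \eqref{rem} give, w.o.p.,
\[
|P\hat\psi-\phi(d,d')|\lesssim(\varepsilon_a+\varepsilon_f)\varepsilon_\mu+\varepsilon_a(\varepsilon_f+\varepsilon_\mu)+(\varepsilon+r_n)\sqrt{p/n}\lesssim\mathrm{Rem}_n .
\]

\emph{Step 2: the empirical process term.} From \eqref{score}, $|\hat\psi-\psi_{d,d'}|\le(1+|\xi|)G(X)$, where
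\[
G=C\Big(\sum_m|\Delta\omega_m|+|\Delta b|+\sum_m|\Delta\mu_m|+|\Delta\eta|\Big).
\]
The function $G$ is bounded by a constant, and $\|G\|\lesssim\varepsilon+r_n$ w.o.p. By Assumption iv, $P|\hat\psi-\psi_{d,d'}|^j\le j!\,C^j\|G\|^2$ for all $j\ge2$. Bernstein's inequality \citep[Theorem 2.10]{blm}, applied conditionally on the training half, gives w.o.p.
\begin{equation}\label{bern}
|(\mathbb P-P)(\hat\psi-\psi_{d,d'})|\le C\big(\|G\|\sqrt{t/n}+t/n\big)\lesssim\mathrm{Rem}_n,\qquad\mathbb PG^2\le2\|G\|^2+Ct/n .
\end{equation}

\emph{Step 3: the min--max.} Let $H(\gamma,\gamma')=n^{-1}\sum_i\{\hat\psi_{d,d'}^{\gamma,\gamma'}(O_i)-\psi_{d,d'}(O_i)\}$. Take a union bound over both halves and all good pairs. With probability tending to one uniformly over $\mathcal P_n$, we get $|H(\gamma,\gamma')|\lesssim\mathrm{Rem}_n$ for every good pair. For any table $H$,
\begin{equation}\label{sandwich}
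\min_\gamma H(\gamma,\gamma^*)\le\min_\gamma\max_{\gamma'}H(\gamma,\gamma')\le\max_{\gamma'}H(\gamma^*,\gamma').
\end{equation}
Both outer terms involve only good pairs. The middle term is $\hat\phi(d,d')-n^{-1}\sum_i\psi_{d,d'}(O_i)$. Since $e^{-\sqrt{\log n}/2}$ times any power of $\log n$ tends to zero, the stated expansion follows by taking differences. Under \eqref{rate} its last term is $o_P(n^{-1/2})$.

\emph{Step 4: the variance.} The event $\max_i|\xi_i|\le\log n$ does not depend on the pair and has probability tending to one. Together with \eqref{bern}, it gives
\[
\frac1n\sum_i\{\hat\psi_{d,d'}^{\gamma,\gamma'}(O_i)-\psi_{d,d'}(O_i)\}^2\lesssim(\varepsilon+r_n)^2
\]
for all good pairs. The right side tends to zero faster than any negative power of $\log n$. The true scores have uniformly bounded fourth moments, so the empirical variance of their difference is $\E[\EIF_\tau^2]+o_P(1)$. By the triangle inequality for empirical standard deviations, the same holds for the estimated scores, uniformly over good pairs. Applying \eqref{sandwich} to the table of variances proves the claim on $\hat\sigma_\tau^2$. The normal limit follows from Lyapunov's theorem.
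\end{proof}

\section{General mediators}\label{app:med}

We prove the claim of Remark \ref{rem:med}. The nuisance functions are now $a_d$, $f_d$ and $\mu_d$. Take norms in $L_2(P_X\otimes\pi)$, and replace the sums over $m$ in $\eta$, $\hat\eta$ and Proposition \ref{prop:bias} by $\pi$-integrals. Fit $a_d$ as before. Fit $\mu_d$ by \eqref{ridge} with features $z(X,M)$ and $S=\one\{D=d\}$. Since $a_df_d\ge c_0^2$, the proof of Lemma \ref{lem:fit} applies with $(X,M)$ in place of $X$.

Fit $f_d$ by minimizing the least-squares density criterion
\[
\frac1{n_0}\sum_iS_i\Big[\int\{\beta^\top z(X_i,m)\}^2d\pi(m)-2\beta^\top z(X_i,M_i)\Big]+\lambda|\beta|_2^2,\qquad S_i=\one\{D_i=d\},
\]
and clip to $[c_0/2,2/c_0]$. Steps 1, 2 and 4 of the proof of Lemma \ref{lem:fit} are unchanged, with $z_iz_i^\top$ replaced by $\int zz^\top(X_i,m)\,d\pi(m)$ and the loss $\mathcal L$ integrated in the same way. In Step 3 we now have
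\[
\beta_N=\hat A^{-1}\frac1{n_0}\sum_iS_i\big\{z(X_i,M_i)-\E[z(X_i,M_i)\mid X_i,S_i]\big\}.
\]
Given $(X_i,S_i)_i$, the variable $v^\top\beta_N$ is an average of independent centered terms. Their average variance is at most $v^\top\hat A^{-1}v/c_0$, and each is bounded by $2(v^\top\hat A^{-1}v/\lambda)^{1/2}$. Because $t\le n_0\lambda$, Bernstein's inequality gives the same deviation at level $e^{-t}$ as \eqref{proxy}, up to a constant. This proves the supremum bound and \eqref{iso} at $y=t$.

For $\|N^0\|$ we use Talagrand's inequality \citep{kr}. If $\bar U$ is the average of $n_0$ independent centered Hilbert-space variables of norm at most $\rho$, whose average variance in each unit direction is at most $\sigma^2$, then
\[
\|\bar U\|\le2\E\|\bar U\|+C\big(\sigma\sqrt{t/n_0}+\rho t/n_0\big)
\]
with probability at least $1-e^{-t}$. By \eqref{gram}, this applies to $N^0$ with $\sigma\le C$, $\rho\le C\lambda^{-1/2}$ and $\E\|N^0\|\le\rho/\sqrt{n_0}$. Hence $\|N^0\|\lesssim r_n$ w.o.p., and Lemma \ref{lem:fit} holds for $f_d$.

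Finally, estimate $1/f_d$ by $(c_0/2)\{1+\sum_{r\le T}\prod_{j\le r}(1-c_0\hat f_{d,j}/2)\}$. This is a composite with truncation error $O(1/n)$. The error $\Delta\eta$ is the $\pi$-integral of the error $e_F$ of the composite $\hat\mu_d\check f_{d'}$. Thus $\|\Delta\eta\|\le\|e_F\|$ and $\langle a_{d'}\Delta b,\Delta\eta\rangle=\langle a_{d'}\Delta b,e_F\rangle$. The proof of Theorem \ref{thm:upper} now applies with $G=C(|\Delta\omega|+|\Delta b|+|\Delta\mu|+|\Delta\eta|)$, a function of $(X,M)$ with $PG^2\le\|G\|^2/c_0$.

\section{Proof of the lower bounds}\label{app:lower}

\paragraph{A three-parameter family.} Fix $d$, put $\bar d=1-d$, and let $\tau$ be $\tau_{\NDE}(d)$ or $\tau_{\NIE}(\bar d)$. This covers all four effects. Let $q_0$ be the law of binary $(D,M,Y)$ with
\[
a_1=\tfrac12,\qquad f_{j1}=f_j^0=\tfrac{1+j}3,\qquad\mu_{jm}=\mu_{jm}^0=\tfrac{1+m+jm}4,\qquad j,m\in\{0,1\}.
\]
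For small $\theta=(\theta_a,\theta_f,\theta_\mu)$, define $q_\theta$ by changing three conditional probabilities:
\begin{equation}\label{family}
a_d=\frac{1+\theta_a}2,\qquad f_{d1}=f_d^0+\frac{\theta_f}{1+\theta_a},\qquad\mu_{\bar d1}=\mu_{\bar d1}^0+\frac{\theta_\mu}{1-\theta_a}.
\end{equation}
Multiplying out gives $q_\theta/q_0=1+\theta_aV_a+\theta_fV_f+\theta_\mu V_\mu$, where
\[
V_a=2\cdot\one\{D=d\}-1,\qquad V_f=\frac{\one\{D=d\}(M-f_d^0)}{f_d^0(1-f_d^0)},\qquad V_\mu=\frac{\one\{D=\bar d,M=1\}(Y-\mu_{\bar d1}^0)}{\mu_{\bar d1}^0(1-\mu_{\bar d1}^0)}.
\]
These variables are bounded, centered and orthogonal under $q_0$. Under $q_\theta$ we have $\tau_{\NDE}(d)=(\mu_{11}-\mu_{01})f_{d1}$ and $\tau_{\NIE}(\bar d)=(\mu_{\bar d1}-\mu_{\bar d0})(f_{11}-f_{01})$. Either effect therefore has the form
\[
\Psi(\theta)=\Big(c_1\pm\frac{\theta_\mu}{1-\theta_a}\Big)\Big(c_2\pm\frac{\theta_f}{1+\theta_a}\Big),\qquad c_1,c_2>0,
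\]
for some fixed signs. All three mixed second derivatives of $\Psi$ are nonzero at the origin. Label the nuisance functions with exponents $\alpha_{(1)}$ and $\alpha_{(2)}$ by $1$ and $2$, and set the third coordinate of $\theta$ to zero.

\paragraph{Two priors.} Let $X$ be uniform on $J=J_1J_2J_3$ distinct points $x_{j_1j_2j_3}$, with $1\le j_r\le J_r$. Draw independent uniform signs $\sigma^r_j$ for $r\le3$ and $j\le J_r$, and put
\[
s(x_{j_1j_2j_3})=\sigma^1_{j_1}\sigma^2_{j_2}\sigma^3_{j_3}.
\]
Under $P_{s,\pm}$, the law of $(D,M,Y)$ given $X$ is $q_\theta$ with $\theta=s(X)(\epsilon_1,\pm\epsilon_2)$. Generating $D$, $M$ and $Y$ from independent errors gives Assumptions i and ii. Assumptions iii and iv hold for small $\epsilon_i$. Let $\mathbb Q_\pm$ be the mixture of $P_{s,\pm}^{\otimes n}$ over the signs. The law of $X$ is the same throughout.

Say that the design has \emph{margin} $\varrho\le1$ if, for every choice of signs, some $\Gamma\in\mathcal A_p$ maps $\{s=1\}$ and $\{s=-1\}$ to sets at $\ell_\infty$ distance at least $\varrho$.

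\begin{lemma}\label{lem:member}
If the design has margin $\varrho$ and $\epsilon_i\le c\varrho^{\alpha_{(i)}}$ for $i=1,2$, then every $P_{s,\pm}$ lies in $\mathcal P_n$.
\end{lemma}

\begin{proof}
Take the indicator of the $\varrho/2$-neighborhood of $\Gamma\{s=1\}$ and mollify it at scale $\varrho/4$. The result $\chi$ satisfies $\chi(\Gamma x)=\one\{s(x)=1\}$ on the design and $\|\partial^\nu\chi\|_\infty\le C_\nu\varrho^{-|\nu|_1}$. Hence $\chi\in\mathcal H_k(\alpha;C\varrho^{-\alpha})$. By \eqref{family}, the perturbed function with label $i$ equals its value under $q_0$, which is at most $3/4$, plus $v+v'\chi(\Gamma x)$ with $|v|,|v'|\le C\epsilon_i$. For small $c$ it belongs to $\mathcal H_k^\dagger(\alpha_{(i)})$. The other functions in Assumption v are constant.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $\epsilon_1,\epsilon_2\le c$. Suppose that either (a) $J_2=J_3=1$ and $J\ge n$, or (b) $\epsilon_1=\epsilon_2$ and $n\epsilon_1^2\le c\sqrt{J_1J_2}$. Then
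\[
\TV(\mathbb Q_+,\mathbb Q_-)\le Cn\epsilon_1\epsilon_2/\sqrt J .
\]
\end{lemma}

\begin{proof}
Let $\E_0$ denote expectation under $\theta=0$, and put $v_i=\epsilon_i^2\E_0V_i^2$. For small $c$ we have $|\epsilon_1V_1\pm\epsilon_2V_2|\le1/2$ and $v_1+v_2\le1$.

(a) The values of $s$ at the design points are independent. Given the covariates, both mixtures are therefore products over design points. At a point observed $r$ times, their densities relative to $q_0^{\otimes r}$ are
\[
\Lambda_\pm=\frac12\sum_{s\in\{-1,1\}}\prod_{i=1}^r\{1+s(\epsilon_1V_{1i}\pm\epsilon_2V_{2i})\}=\sum_{\substack{I\subset\{1,\dots,r\}\\|I|\text{ even}}}\prod_{i\in I}(\epsilon_1V_{1i}\pm\epsilon_2V_{2i}),
\]
and $\Lambda_\pm\ge2^{-r}$. Terms with different $I$ are orthogonal. Using $x^j-y^j\le j(x-y)$ for $0\le y\le x\le1$,
\[
\E_0(\Lambda_+-\Lambda_-)^2=2\sum_{j\ge1}\binom r{2j}\{(v_1+v_2)^{2j}-(v_1-v_2)^{2j}\}\le8v_1v_2\sum_{j\ge1}j\binom r{2j}\le4v_1v_2\,r(r-1)2^r .
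\]
It follows that $\E_0(\sqrt{\Lambda_+}-\sqrt{\Lambda_-})^2\le v_1v_2\,r(r-1)4^r$. The count $r$ is binomial with parameters $(n,1/J)$, so
\[
\E[r(r-1)4^r]=16\,n(n-1)J^{-2}(1+3/J)^{n-2}\le16e^3n^2/J^2 .
\]
Squared Hellinger distance is subadditive over products. Summing over the $J$ points and averaging over the covariates bounds it by $Cv_1v_2n^2/J$. This proves the claim.

(b) For independent copies $s,s'$, the average of $ss'$ over the design is $U_1U_2U_3$. Here the $U_r$ are independent and $U_r$ is a mean of $J_r$ uniform signs. We have $\E e^{yU_r}\le e^{y^2/(2J_r)}$. Integrating this against a Gaussian law gives $\E e^{yU_r^2/2}\le(1-y/J_r)^{-1/2}$ for $0\le y<J_r$. Put $u=n(v_1+v_2)$, so that $u^2\le J_1J_2/2$ for small $c$. With $\mathbb Q_0$ the law of the sample under $\theta=0$,
\begin{align*}
1+\chi^2(\mathbb Q_\pm,\mathbb Q_0)&=\E\{1+(v_1+v_2)U_1U_2U_3\}^n\le\E e^{uU_1U_2U_3}\le\E\exp\Big(\frac{u^2U_2^2U_3^2}{2J_1}\Big)\\
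&\le\E\Big(1-\frac{u^2U_3^2}{J_1J_2}\Big)^{-1/2}\le1+\frac{u^2}J .
\end{align*}
The last step uses $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$ and $\E U_3^2=1/J_3$. The claim follows from $\TV\le\sqrt{\chi^2}$ and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the designs.} Given $K\ge1$ and $h>0$, we seek a design and amplitudes satisfying the hypotheses of Lemmas \ref{lem:member} and \ref{lem:tv}, together with
\begin{equation}\label{target}
J\ge Kn,\qquad\epsilon_1\epsilon_2=h/\sqrt n,\qquad\epsilon_1,\epsilon_2\to0 .
\end{equation}
Write $\mathbf e_j$ for unit vectors and $\mathcal U_\ell=\{0,1/\ell,\dots,(\ell-1)/\ell\}^k$. Unused covariates are set to zero.

In case (A), take $\ell=\lceil(Kn)^{1/k}\rceil$, the design $\mathcal U_\ell$, and $(J_1,J_2,J_3)=(\ell^k,1,1)$. Projection on the first $k$ coordinates gives margin $1/\ell$. Scaling down the amplitudes $c\ell^{-\alpha_{(i)}}$ by a common factor, we meet all requirements if
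\begin{equation}\label{cA}
h/\sqrt n\le c\,(Kn)^{-(\alpha_{(1)}+\alpha_{(2)})/k}.
\end{equation}

In case (B) we may assume $\kappa>0$, since otherwise (A) holds, strictly so if (B) does. Take $J_2=p-k$, $J_3=1$ and $J_1=\ell^k$ with $\ell=\lceil(Kn/J_2)^{1/k}\rceil$. The design points are $(u,\mathbf e_j)$ with $u\in\mathcal U_\ell$ and $j\le J_2$. Let
\[
\Gamma(u,\mathbf e_j)=u+(2\ell)^{-1}\one\{\sigma_j^2=-1\}\,\mathbf e_1 .
\]
This is the restriction of a map in $\mathcal A_p$. Its value lies in $[0,1]^k\cap(2\ell)^{-1}\mathbb Z^k$ and determines both $u$ and $\sigma_j^2$, hence $s$. So the margin is $1/(2\ell)$. With $\epsilon_1=\epsilon_2$, all requirements are met if
\begin{equation}\label{cB}
h/\sqrt n\le c\,(Kn/p)^{-2\alpha_{(2)}/k}\qquad\text{and}\qquad h\le c\sqrt K .
\end{equation}

In case (C), take $J_1=J_2=J_3=\lfloor p/3\rfloor$ and design points $(\mathbf e_{j_1},\mathbf e_{j_2},\mathbf e_{j_3})$. The linear map with value $\frac13\#\{r:\sigma^r_{j_r}=-1\}\,\mathbf e_1$ gives margin $1/3$. With $\epsilon_1=\epsilon_2$, all requirements are met for large $n$ if
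\begin{equation}\label{cC}
h\sqrt n\le cp\qquad\text{and}\qquad Kn\le cp^3 .
\end{equation}

We draw two conclusions from \eqref{cA}--\eqref{cC}. Under (A), (B) or (C), every fixed $K$ is admissible for large $n$ with some fixed $h\in(0,1]$. If the inequality is strict, then $K=n^{4\zeta}$ and $h=n^\zeta$ are admissible for a small $\zeta>0$.

\emph{Step 2: separation.} Put $\tau_\pm=\frac12\{\Psi(\epsilon_1,\pm\epsilon_2)+\Psi(-\epsilon_1,\mp\epsilon_2)\}$, and let $\bar s$ be the average of $s$ over the design. Then $|\tau(P_{s,\pm})-\tau_\pm|\le C(\epsilon_1+\epsilon_2)|\bar s|$ and $\E\bar s^2=1/J\le1/n$. So $\tau(P_{s,\pm})=\tau_\pm+o_P(n^{-1/2})$ under the prior. Moreover,
\[
\tau_+-\tau_-=\frac12\int_{-\epsilon_1}^{\epsilon_1}\int_{-\epsilon_2}^{\epsilon_2}\partial_1\partial_2\Psi .
\]
By \eqref{target} and Lemma \ref{lem:tv}, for large $n$,
\begin{equation}\label{sep}
|\tau_+-\tau_-|\ge ch/\sqrt n,\qquad\TV(\mathbb Q_+,\mathbb Q_-)\le Ch/\sqrt K,
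\end{equation}
where $c$ and $C$ do not depend on $K$ or $h$.

\emph{Step 3: no efficient estimator.} Suppose that $\hat\tau$ satisfies \eqref{eff}, and take fixed admissible $K$ and $h\le1$. Under $P_{s,\pm}$, the influence function $\EIF_\tau$ is uniformly bounded, and its variance converges uniformly to its value $\sigma_0^2$ under $q_0$. We have $\sigma_0>0$, because at $q_0$ its covariance with $V_\mu$ is $\partial\Psi/\partial\theta_\mu(0)\ne0$. Thus $\sqrt n(\hat\tau-\tau_\pm)$ is asymptotically normal under $\mathbb Q_\pm$, with mean zero and variance $\sigma_0^2$.

By the first part of \eqref{sep}, the probabilities of $\{\hat\tau>(\tau_++\tau_-)/2\}$ under the two mixtures differ by at least $c'h-o(1)$, where $c'>0$ does not depend on $K$ or $h$. The second part then gives $c'\le C/\sqrt K$, which is false for large $K$.

\emph{Step 4: no root-$n$ estimator.} In the strict case take $K=n^{4\zeta}$ and $h=n^\zeta$. By \eqref{sep}, the total variation distance tends to zero while $|\tau_+-\tau_-|\ge cn^{-1/2+\zeta}$. Under one of the two mixtures, any $\hat\tau$ is therefore at distance at least $|\tau_+-\tau_-|/2$ from the corresponding $\tau_\pm$ with probability at least $1/2-o(1)$. Since $\tau(P_{s,\pm})=\tau_\pm+o_P(n^{-1/2})$, the second assertion follows.
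\end{proof}

The designs above are discrete only for convenience. The function $\chi$ is constant near the image of each design point, so each point can be spread uniformly over a sufficiently small box without changing the argument. The lower bounds therefore also hold when $X$ is required to have a density.

\end{document}
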